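\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\eu}{\mathrm e}
\newcommand{\one}{\mathbf 1}
\newcommand{\Fm}{F_{\mathrm{mon}}^d}
\newcommand{\Fs}{F_{\mathrm{mon}\pm}^d}
\newcommand{\RR}{\mathcal R_d}
\newcommand{\DD}{\mathcal D_d}
\newcommand{\ran}{\mathrm{ran}}
\newcommand{\deter}{\mathrm{det}}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\clip}{clip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

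\title{Function Values versus Random Bits in the Approximation of Multivariate Monotone Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well a monotone function of $d$ variables can be approximated in $L_1$ with $n$ function values and $b$ random bits. For all $n$, $b$ and $d$, the minimal error is within absolute constant factors of
\[
\min\Bigl\{1,\ \frac1{\sqrt d\,(n^{1/d}-1)}+\frac{\sqrt d}{(2^bn)^{1/d}}\Bigr\}.
\]
If the contribution of the first term is negligible and the error is not exponentially small in $d$, we find the exact asymptotics $\erf\bigl(\sqrt{\pi d/\eu}\,(2^bn)^{-1/d}\bigr)$. In particular, breaking the curse of dimensionality at a fixed error $\eps\in(0,1)$ takes exactly $d\log_2\bigl(\sqrt{\pi d/\eu}/\erf^{-1}\eps\bigr)+o(d)$ random bits. The two ends of the trade-off sharpen both parts of Kunsch's upper bound and show that randomization also helps for arbitrarily small errors.
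\end{abstract}

\noindent\textbf{Keywords.} Monte Carlo approximation; monotone functions; random bits; information-based complexity; metric entropy; curse of dimensionality.

\section{Introduction}

Let $\Fm$ be the set of functions $f\colon[0,1]^d\to[-1,1]$ that are non-decreasing in every variable, and let $\Fs$ consist of its sign-valued members. We want to recover $f\in\Fm$ in the $L_1$-norm, and we count two resources: function values and random bits.

A deterministic algorithm of cardinality $n$ evaluates $f$ at no more than $n$ nodes, possibly chosen adaptively, and returns an element of $L_1$. An algorithm with $b$ random bits is a family $(A^\omega)_{\omega\in\{0,1\}^b}$ of such algorithms. The minimal error is
\[
e(n,b,d):=\inf_{(A^\omega)}\ \sup_{f\in\Fm}\ 2^{-b}\sum_\omega\|f-A^\omega(f)\|_1 .
\]
Thus $e^\deter(n,d):=e(n,0,d)$ is the deterministic minimal error. Allowing an arbitrary probability space gives the Monte Carlo error $e^\ran(n,d)\le e(n,b,d)$. We write $n^\deter(\eps,d)$ and $n^\ran(\eps,d)$ for the least cardinalities that achieve error $\eps$. Unless stated otherwise, the constants $c,C,\dots$ and those hidden in $\preceq$ and $\asymp$ are absolute; they do not depend on $d$.

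Hinrichs, Novak and Wo\'zniakowski~\cite{HNW} proved the curse of dimensionality, $n^\deter(\frac12,d)\ge2^{d-1}$. Kunsch~\cite{K} showed that randomization breaks it:
\begin{equation}\label{eq:old}
n^\ran(\eps,d)\le\min\Bigl\{\exp\Bigl[C\frac{\sqrt d}\eps\Bigl(1+\log\frac d\eps\Bigr)^{3/2}\Bigr],\ \Bigl(\frac d{2\eps}\Bigr)^d\Bigr\},
\end{equation}
where the second bound comes from a deterministic grid. He also proved a lower bound exponential in $\sqrt d/\eps$ for small $\eps\succeq d^{-1/2}$. These results build on work of Bshouty and Tamon~\cite{BT} and of Blum, Burch and Langford~\cite{BBL} on Boolean functions. Harms and Yoshida~\cite{HY} and Black~\cite{B} later treated general product measures. The best of their bounds is again exponential in $\min\{\sqrt d/\eps,d\}$, with polylogarithmic factors in the exponent. None of this tells us how much randomness is needed, a question that has been studied for integration by Heinrich, Novak and Pfeiffer~\cite{HNP}, see also~\cite{H}.

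Our answer involves two quantities,
\[
\RR(n):=\min\Bigl\{1,\frac1{\sqrt d\,(n^{1/d}-1)}\Bigr\},\qquad
\DD(N):=\erf\Bigl(\frac{\sqrt{\pi d/\eu}}{N^{1/d}}\Bigr)\asymp\min\Bigl\{1,\frac{\sqrt d}{N^{1/d}}\Bigr\},
\]
where $\erf(s)=\frac2{\sqrt\pi}\int_0^s\eu^{-t^2}dt$. The main result, Theorems~\ref{thm:UB} and~\ref{thm:LB}, is that
\begin{equation}\label{eq:main}
e(n,b,d)\asymp\RR(n)+\DD(2^bn)\qquad\text{for all }n\ge2,\ b\ge0,\ d\ge1,
\end{equation}
and that, as $d\to\infty$,
\begin{equation}\label{eq:exact}
e(n,b,d)=(1+o(1))\,\DD(2^bn)
\end{equation}
whenever $\RR(n)=o(\DD(2^bn))$ and $\log(2^bn)=o(d^2)$. So each random bit is worth a factor of two in the number of function values, until the level $\RR(n)$ is reached. For fixed $\eps\in(0,1)$ and $\log n/\sqrt d\to\infty$, the least number of bits that achieves error $\eps$ is therefore
\begin{equation}\label{eq:bits}
\max\{0,\ \beta_\eps(d)-\log_2n\}+o(d),\qquad
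\beta_\eps(d):=d\log_2\frac{\sqrt{\pi d/\eu}}{\erf^{-1}\eps},
\end{equation}
see Corollary~\ref{cor:bits}.

The two ends of the trade-off replace the two terms of~\eqref{eq:old}. Without random bits we get $\log_2n^\deter(\eps,d)=\beta_\eps(d)+o(d)$, so the curse is superexponential. With unlimited randomness we get $e^\ran(n,d)\asymp\RR(n)$, hence
\[
\log n^\ran(\eps,d)\asymp d\log\Bigl(1+\frac1{\eps\sqrt d}\Bigr)
\]
for all $\eps$ below an absolute constant. For $n\ge d^{d/2}$, randomization lowers the error by a factor of order $d$. In this range the best method in~\cite{K} is deterministic.

Section~\ref{sec:det} treats deterministic algorithms. Section~\ref{sec:UB} shows how to subsample their nodes with few random bits. This needs an entropy bound for $\Fm$ with no logarithmic loss in the exponent. Section~\ref{sec:LB} completes the lower bounds.

\section{Deterministic approximation}\label{sec:det}

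\subsection{Bracketing on a graded grid}

The class $\Fm$ is invariant under increasing changes of each coordinate. We may therefore replace Lebesgue measure by the standard Gaussian measure on $[-\infty,\infty]^d$, or by the product measure $\mu$ on $[0,1]^d$ with one-dimensional density
\[
p(t):=2\sin^2(\pi t),\qquad\text{for which}\quad\int_0^1\frac{(p')^2}p\,dt=4\pi^2 .
\]

A \emph{bracketing with $N$ nodes} is a random triple $Z^-\le X\le Z^+$, ordered coordinatewise, in which $X$ follows the underlying measure and $Z^\pm$ lie in a fixed set of at most $N$ points. Its \emph{width} is
\[
w:=\sup_{f\in\Fm}\tfrac12\,\E[f(Z^+)-f(Z^-)] .
\]
The function
\begin{equation}\label{eq:centre}
f^\circ(x):=\tfrac12\,\E[f(Z^+)+f(Z^-)\mid X=x]
\end{equation}
depends only on the values at the nodes and satisfies $\|f-f^\circ\|_1\le w$. Hence $e^\deter(N,d)\le w$.

\begin{lemma}\label{lem:grid}
Divide $[0,1]^d$ into $m^d$ congruent cubes, let $X\sim\mu$, and let $Z^\pm$ be the top and bottom corners of the cube containing $X$. This bracketing has $(m+1)^d$ nodes and width at most $2\pi\sqrt d/m$.
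\end{lemma}

\begin{proof}
Extend $f$ to $\R^d$ by projecting onto the cube, and extend the density $\bar p$ of $\mu$ by zero. The variables $(p'/p)(X_j)$ are independent and centred, so $\int|\sum_j\partial_j\bar p|\,dx\le2\pi\sqrt d$. With $\one=(1,\dots,1)$,
\[
\E[f(Z^+)-f(Z^-)]\le\int\bigl[f(x+\tfrac\one m)-f(x-\tfrac\one m)\bigr]\bar p(x)\,dx
\le\int\bigl|\bar p(x-\tfrac\one m)-\bar p(x+\tfrac\one m)\bigr|\,dx,
\]
which is at most $4\pi\sqrt d/m$.
\end{proof}

\subsection{The exact size of the curse}

In this subsection $X$ is a standard Gaussian vector with density $\varphi$. Put
\[
\gamma(u):=\P(|X_1|\le u),\qquad u_N:=\sqrt{2\pi d/\eu}\;N^{-1/d},
\]
so that $\DD(N)=\gamma(u_N)$. By concavity, $\gamma(\lambda u)\le\lambda\gamma(u)$ for $\lambda\ge1$.

For the upper bound we draw the nodes independently and use the soft covering argument of Wyner~\cite{W} and Han and Verd\'u~\cite{HV}. The same nodes serve as upper and as lower brackets, which makes their weights cancel.

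\begin{proposition}\label{prop:detUB}
For every $\delta\in(0,1)$ there are $c_\delta>0$ and $d_\delta$ such that, for all $d\ge d_\delta$ and $N\ge1$, some bracketing with $N+2$ nodes has width at most $\eu^{5\delta}\DD(N)+\eu^{-c_\delta d}$.
\end{proposition}

\begin{proof}
Constants in this proof depend on $\delta$. The two extreme corners of the domain give width $1$. So we may assume $\gamma(u_N)<\eu^{-5\delta}$, and then $u_N=O(1)$.

Let $v$ be the standard exponential density conditioned on $[0,T]$, with $T$ so large that $-\int v\log v\ge1-\delta$. Its mean $\bar v$ is at most $1$. Let $V_1,\dots,V_d$ have density $v$, independently of each other and of $X$. Put $h:=\eu^{4\delta}u_N/\sqrt d$ and $Y:=hV$. Write $k$ for the density of $Y$ and $\varphi^\pm$ for that of $X\pm Y$.

For nodes $z_1,\dots,z_N\in\R^d$ define
\[
L^\pm(x,z):=\frac{k(\pm(z-x))}{\varphi(z)},\qquad\sigma^\pm(x):=\frac1N\sum_{i=1}^NL^\pm(x,z_i).
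\]
Given $X=x$, let $Z^\pm=z_i$ with probability $L^\pm(x,z_i)/(N\sigma^\pm(x))$. If $\sigma^\pm(x)=0$, use the corresponding extreme corner. This is a bracketing. For $|f|\le1$, the conditional mean of $f(Z^\pm)$ differs from $\frac1N\sum_iL^\pm(x,z_i)f(z_i)$ by at most $|1-\sigma^\pm(x)|$. Integration over $x$ gives
\begin{equation}\label{eq:width}
2w\le\frac1N\sum_{i=1}^N\frac{|\varphi^+(z_i)-\varphi^-(z_i)|}{\varphi(z_i)}+\sum_\pm\int|1-\sigma^\pm|\,\varphi\,dx .
\end{equation}
It suffices to bound the mean of the right side over independent standard Gaussian nodes.

The first term has mean $\int|\varphi^+-\varphi^-|$. Let $W:=Y-h\bar v\one$ and let $W'$ be an independent copy. For large $d$ we have $hT\le1$. The $\chi^2$-divergence of $X\pm W$ from $X$ is then
\[
\E\,\eu^{\langle W,W'\rangle}-1\le(1+h^4T^4)^d-1=O(u_N^4/d),
\]
because $\eu^s\le1+s+s^2$ for $|s|\le1$. Thus $\varphi^\pm$ is within $O(u_N^2/\sqrt d)$ in $L_1(\R^d)$ of the Gaussian density centred at $\pm h\bar v\one$. For large $d$,
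\[
\int|\varphi^+-\varphi^-|\le2\gamma(h\sqrt d)+O(u_N^2/\sqrt d)\le2\eu^{5\delta}\gamma(u_N).
\]

For the other terms, note that $L^\pm(x,z_i)$ has mean $1$. Split it according to whether it exceeds $\Lambda:=\eu^{-\delta d}N$. The small part has second moment at most $\Lambda$, so
\[
\E\int|1-\sigma^\pm|\,\varphi\,dx\le\sqrt{\Lambda/N}+2\,\P\bigl(L^\pm(X,X\pm Y)>\Lambda\bigr).
\]
By the choice of $h$,
\[
\log L^\pm(X,X\pm Y)=\log N+(\tfrac12-4\delta)d+\sum_j\log v(V_j)+\tfrac12|X\pm Y|^2 .
\]
Outside an event of probability exponentially small in $d$, the sum is at most $-(1-2\delta)d$ by Hoeffding's inequality, and the last term is at most $(\frac12+\delta)d$ because $|Y|=O(1)$. In that case $L^\pm\le\Lambda$. So the last two terms of~\eqref{eq:width} have exponentially small mean.
\end{proof}

As in~\cite{HNW}, the lower bound compares the two monotone envelopes of the data. We apply this to a ramp function in Gaussian coordinates. Let $\clip$ denote truncation to $[-1,1]$.

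\begin{proposition}\label{prop:detLB}
There are $\kappa_d\ge1/300$ with $\kappa_d\to1$ such that $e^\deter(N,d)\ge\kappa_d\DD(N)$ for all $N,d\ge1$.
\end{proposition}

\begin{proof}
Fix $\delta>0$ and $a\in(0,1]$, and put $u:=\eu^{-\delta}u_N$. Let $S(x):=d^{-1/2}\sum_jx_j$, with $-\infty+\infty:=-\infty$. Put $\psi(s):=\clip(s/a)$ and $f_0:=\psi\circ S$. Let $z_1,\dots,z_N$ be the nodes that a given algorithm uses for $f_0$. The functions
\[
f^+(x):=\min\bigl(\{1\}\cup\{f_0(z_i):z_i\ge x\}\bigr),\quad
f^-(x):=\max\bigl(\{-1\}\cup\{f_0(z_i):z_i\le x\}\bigr)
\]
are monotone and agree with $f_0$ at the nodes. They produce the same output, so the error is at least $\frac12\E(f^+-f^-)(X)$.

Let $B$ be the union, over the nodes in $\R^d$, of the simplices
\[
\{x\le z_i:S(x)\ge S(z_i)-u\}\quad\text{and}\quad\{x\ge z_i:S(x)\le S(z_i)+u\}.
\]
Each has volume $(u\sqrt d)^d/d!\le(2\pi\eu)^{d/2}\eu^{-\delta d}/N$. We have $f^+\ge f^-$ everywhere, and on $\R^d\setminus B$,
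\[
f^+-f^-\ge\Gamma(S):=\psi(S+u)-\psi(S-u).
\]
The event $A:=\{|X|^2-S(X)^2\ge(1-\delta)d\}$ is independent of $S(X)$. On it $\varphi\le(2\pi\eu)^{-d/2}\eu^{\delta d/2}$, whence $\P(A,\,X\in B)\le2\eu^{-\delta d/2}$.

Since $\gamma(1)>\frac23$, we have $\Gamma\le2\min\{1,u\}/a\le3\gamma(u)/a$. With $\theta$ uniform on $[-a,a]$ and independent of $X$, we also have
\[
\tfrac12\E\,\Gamma(S(X))=\P(|S(X)-\theta|\le u)\ge\eu^{-a^2/2}\gamma(u).
\]
The error is therefore at least
\[
\bigl(\P(A)\,\eu^{-a^2/2}-3\eu^{-\delta d/2}/a\bigr)\gamma(u),\qquad\text{where }\gamma(u)\ge\eu^{-\delta}\DD(N).
\]
Taking $\delta=4$ and $a=1$ gives a factor above $1/300$ for every $d$. Taking $\delta=d^{-1/3}$ and $a=1/d$ gives a factor tending to $1$.
\end{proof}

\section{Breaking the curse with few random bits}\label{sec:UB}

Our main algorithm reads a small random part of a bracketing and compares it with a net of $\Fm$. For fixed $d$, the size of such nets was studied by Gao and Wellner~\cite{GW}. We need its dependence on $d$, and begin with a discrete problem.

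\subsection{Entropy of functions with small influence}

We use the uniform measure on $\{\pm1\}^D$ and the Walsh expansion $f=\sum_S\hat f(S)\chi_S$, see~\cite{OD}. Put
\[
\partial_if:=\sum_{S\ni i}\hat f(S)\chi_S,\qquad\Inf(f):=\sum_i\|\partial_if\|_1,\qquad
T_\rho f:=\sum_S\rho^{|S|}\hat f(S)\chi_S,
\]
and $\ell_D:=\log_2(D+2)$. For sign-valued $f$, the norm $\|\partial_if\|_1$ is the probability that flipping the $i$-th variable changes $f$, and $\Inf(f)=\sum_S|S|\hat f(S)^2$.

A \emph{random function} has finitely many realizations, all with values in $[-1,1]$. We say that a set, or the range of a random variable, has $B$ bits if it has at most $2^B$ elements. Define
\[
\err_f(B):=\min_{\mathcal G}\ \E\min_{g\in\mathcal G}\|f-g\|_2^2,\qquad
\Sigma_f(R,\ell):=\sum_{0\le t<R}\err_f(2^t\ell),
\]
where $\mathcal G$ runs over sets of functions with $B$ bits, called codebooks. Codewords can be taken $[-1,1]$-valued, and $\err_f\le1$.

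The key fact is that $\Sigma_f$ is subadditive over products, up to a logarithmic term. The first step of the proof is a greedy form of the conditioning argument of Montanari~\cite{M} and of Raghavendra and Tan~\cite{RT}. Entropy $H$ and mutual information $I$ are in nats.

\begin{lemma}\label{lem:subadd}
Let $f(x,y)$ be a random function on a product of two discrete cubes. Let $f_1:=f(\cdot,y)$ and $f_2:=f(x,\cdot)$, with $x,y$ uniform and independent of $f$. For integers $R\ge2$ and real $\ell\ge1$,
\[
\Sigma_f(R,\ell)\le\Sigma_{f_1}(R,\ell)+\Sigma_{f_2}(R,\ell)+C\log(R\ell).
\]
\end{lemma}

\begin{proof}
For each fixed $y$, let $U_s(y)$ list the codewords nearest to $f(\cdot,y)$ in optimal codebooks for $f_1$ with $\ell,2\ell,\dots,2^s\ell$ bits. It has $2^{s+1}\ell$ bits. Define $V_u(x)$ in the same way from $f_2$, and let $U_{-1},V_{-1}$ be constant.

\emph{Step 1: Making rows and columns almost independent.}
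We construct functions $G_0,\dots,G_{R-1}$ of $f$, each determining its predecessors, such that $G_T$ has $2^{T+3}R^5\ell^2$ bits and
\begin{equation}\label{eq:pin}
\E_{x,y}\,I\bigl(U_s(y);V_{T-s}(x)\mid G_T\bigr)\le R^{-4}\qquad(0\le s\le T).
\end{equation}
Start from $G=G_{T-1}$, with $G_{-1}$ constant. While~\eqref{eq:pin} fails for some $s$, choose $x$ for which the average over $y$ exceeds $R^{-4}$, and append $V_{T-s}(x)$ to $G$. This adds $2^{T-s+1}\ell$ bits and lowers the potential
\[
\sum_{j=0}^T2^{-j}\,\E_yH(U_j(y)\mid G)\in[0,2R\ell]
\]
by more than $2^{-s}R^{-4}$. So stage $T$ ends after adding at most $2^{T+2}R^5\ell^2$ bits, as required.

\emph{Step 2: Comparing increments.}
Put
\[
\phi(s,T,u):=\E_{x,y}\,\E\Var\bigl(f(x,y)\mid U_s(y),G_T,V_u(x)\bigr).
\]
This is non-increasing in each argument. We claim that for $s,u\ge0$ with $s+u=T$,
\begin{equation}\label{eq:incr}
\phi(s-1,T,-1)-\phi(s,T,-1)\le\phi(s-1,T,u)-\phi(s,T,u)+3R^{-2}.
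\end{equation}
Fix $x,y$. Let $m_j:=\E[f(x,y)\mid U_j,G_T]$ and $m_j':=\E[f(x,y)\mid U_j,G_T,V_u]$, and put $\Delta:=m_s-m_{s-1}$ and $\Delta':=m_s'-m_{s-1}'$. Then
\[
\E\Delta^2=\E[\Delta m_s']=\E[\Delta\Delta']+\E[\Delta m_{s-1}'].
\]
The last term is the mean conditional covariance, given $(U_{s-1},G_T)$, of a function of $U_s$ and a function of $V_u$, both bounded by $1$. By Pinsker's inequality and the chain rule it is at most
\[
\sqrt{2I(U_s;V_u\mid U_{s-1},G_T)}\le\sqrt{2I(U_s;V_u\mid G_T)} .
\]
Hence $\E\Delta^2\le\E(\Delta')^2+2\sqrt{2I(U_s;V_u\mid G_T)}$. Averaging over $x,y$ and using~\eqref{eq:pin} proves~\eqref{eq:incr}.

\emph{Step 3: Summation.}
Sum~\eqref{eq:incr} over $s,u\ge0$ with $s+u<R$. For fixed $T$, the left sides add up to
\[
\phi(-1,T,-1)-\phi(T,T,-1)\ge\phi(-1,T,-1)-\err_{f_1}(2^T\ell).
\]
For fixed $u$, we use $\phi(s,s+u+1,u)\le\phi(s,s+u,u)$. The differences on the right then add up to at most $\phi(-1,u,u)\le\err_{f_2}(2^u\ell)$. Thus
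\[
\sum_{T<R}\phi(-1,T,-1)\le\Sigma_{f_1}(R,\ell)+\Sigma_{f_2}(R,\ell)+3 .
\]
The values of $\E[f\mid G_T]$ form a codebook, so $\err_f(2^{T+a}\ell)\le\phi(-1,T,-1)$ with $a:=\lceil\log_2(8R^5\ell)\rceil$. The first $a$ terms of $\Sigma_f$ contribute at most $a$.
\end{proof}

The next lemma removes unused variables without paying for the names of all the used ones. Its entropy count resembles the proof of Chang's inequality in~\cite{IMR}.

\begin{lemma}\label{lem:rename}
Let $f$ be a random function on $\{\pm1\}^D$ whose realizations each depend on at most $D'\le D$ variables, and let $R\ge2$ be an integer. A random renaming of these variables gives a random function $\tilde f$ on $\{\pm1\}^{RD'}$ with
\[
\err_f\bigl(4R^3B\,\ell_D\,\ell_{RD'}\bigr)\le\err_{\tilde f}(B)+3/R\qquad\text{for all }B\ge1 .
\]
\end{lemma}

\begin{proof}
For each realization fix a representation $f(x)=F(x_{j_1},\dots,x_{j_{D'}})$ with distinct $j_i$. Let $\pi$ be uniform on $\{1,\dots,R\}^{D'}$ and independent of $f$, and put
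\[
\tilde f(y):=F(y_{1,\pi_1},\dots,y_{D',\pi_{D'}}).
\]
Let $g$ be the codeword nearest to $\tilde f$ in an optimal codebook with $B$ bits. Let $\nu$ be the law of $\pi$ given $(f,g)$, and let
\[
J:=\{i:\max_a\nu(\pi_i=a)>2/R\}.
\]
The relative entropy of $\nu$ with respect to the uniform law has mean $I(\pi;g\mid f)\le B$. It is at least the sum of the relative entropies of the marginals, hence at least $2|J|/R^2$ by Pinsker's inequality. So $\P(|J|>R^3B)\le1/R$.

Let $\Pi$ average over all $y_{i,a}$ with $i\notin J$, and put
\[
\bar f:=\E[\tilde f\mid f,g]=\sum_S\hat F(S)\,\E_\nu\prod_{i\in S}y_{i,\pi_i}.
\]
The summands are orthogonal. The squared norm of $\E_\nu\prod_{i\in S}y_{i,\pi_i}$ is the collision probability of $(\pi_i)_{i\in S}$, which is at most $2/R$ when $S\not\subseteq J$. Thus $\|\bar f-\Pi\bar f\|_2^2\le2/R$ and $\|\bar f-\Pi g\|_2^2\le\|\bar f-g\|_2^2+2/R$. Adding the conditional variance of $\tilde f$ to both sides gives
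\[
\E\|\tilde f-\Pi g\|_2^2\le\err_{\tilde f}(B)+2/R .
\]

Now average $\Pi g$ over all $y_{i,a}$ with $a\ne\pi_i$, which does not increase its distance from $\tilde f$. Then rename $y_{i,\pi_i}$ as $x_{j_i}$. The result approximates $f$ and is determined by $g$ and the list $(i,\pi_i,j_i)_{i\in J}$. If $|J|>R^3B$, use the zero function instead; this adds at most $1/R$ to the mean squared error. There are at most $1+2^B(1+RD'D)^{R^3B}$ possible results, which fits the stated number of bits.
\end{proof}

We now halve the set of variables repeatedly. The following quantity is additive, on average, under a random halving if $k$ is halved too:
\[
M_k(f):=k+\Inf(f)+k\sum_S(1+1/k)^{|S|}\hat f(S)^2 .
\]

\begin{lemma}\label{lem:induction}
If $k$ is a power of two and $f$ is a random function on $\{\pm1\}^D$, then $\Sigma_f(\infty,\ell_D)\le C\,\E M_k(f)$.
\end{lemma}

\begin{proof}
Put $M:=\E M_k(f)\ge k$. Let $c_k$ be the best constant for the given $k$, over all $D\ge0$ and all $f$.

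\emph{Step 1: A crude bound.}
We use the argument of Friedgut's junta theorem~\cite{F}. For an integer $q\ge1$, let $J_q=J_q(f)$ consist of the $\min\{D,72^q\}$ variables with largest $\|\partial_if\|_1$. Hypercontractivity, $\|T_{1/\sqrt3}\,g\|_2\le\|g\|_{4/3}$, together with $|\partial_if|\le1$ gives
\[
\sum_{|S|\le q,\ S\not\subseteq J_q}\hat f(S)^2\le3^q\sum_{i\notin J_q}\|\partial_if\|_1^{3/2}\le3^q\,72^{-q/2}\Inf(f)^{3/2}.
\]
The left side is at most $1$, hence at most its own power $2/3$, hence at most $2^{-q}\Inf(f)$. Since $(1+1/k)^k\ge2$, it follows that
\begin{equation}\label{eq:junta}
\sum_{|S|>q\ \text{or}\ S\not\subseteq J_q}\hat f(S)^2\le2^{-q/k}M_k(f).
\end{equation}
Naming $J_q$ takes $72^q\ell_D$ bits. At most $2^{7q^2}$ coefficients remain, and they form a vector in the Euclidean unit ball. By the volume bound, this vector can be stored to squared error $2^{-q}$ with $3q\,2^{7q^2}$ bits. Hence $\err_f(2^{9q^2}\ell_D)\le2M2^{-q/k}$, and so
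\begin{equation}\label{eq:crude}
\err_f(2^t\ell_D)\le4M\,2^{-\sqrt t/(3k)}\qquad(t\ge0).
\end{equation}
In particular $c_1<\infty$.

\emph{Step 2: Reducing the dimension.}
Let $k\ge2$ and $R:=\lceil AM^4\rceil$. By~\eqref{eq:crude} and $k\le M$, a large absolute constant $A$ ensures that the terms with $t\ge R$ contribute at most $1$ to $\Sigma_f(\infty,\ell_D)$.

Let $q:=\lceil k\log_2(MR^2)\rceil$, and obtain $f'$ from $f$ by averaging over the variables outside $J_q$. Then $M_k(f')\le M_k(f)$. By~\eqref{eq:junta} we have $\E\|f-f'\|_2^2\le R^{-2}$, and therefore $\err_f\le\err_{f'}+4/R$. Apply Lemma~\ref{lem:rename} to $f'$ with $D'=\min\{D,72^q\}$. We obtain $\tilde f$ with $\E M_k(\tilde f)\le M$ and
\[
\err_f(2^{t+a}\ell_D)\le\err_{\tilde f}(2^t\tilde\ell)+7/R,\qquad
\tilde\ell:=\ell_{RD'},\quad a:=\lceil\log_2(4R^3\tilde\ell^2)\rceil .
\]
Both $R$ and $\tilde\ell$ are bounded by a fixed power of $M$. Hence
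\[
\Sigma_f(\infty,\ell_D)\le\Sigma_{\tilde f}(R,\tilde\ell)+C\log M .
\]

\emph{Step 3: Halving.}
Split the variables of $\tilde f$ into a set $K$ and its complement, and form $\tilde f_1,\tilde f_2$ as in Lemma~\ref{lem:subadd}. Their mean influences add up to that of $\tilde f$. By Parseval's identity in the fixed variables,
\[
\E\sum_{S\subseteq K}(1+2/k)^{|S|}\,\widehat{\tilde f_1}(S)^2=\E\sum_S(1+2/k)^{|S\cap K|}\,\widehat{\tilde f}(S)^2,
\]
and likewise for $\tilde f_2$. For uniformly random $K$, the weight on the right has mean $(1+1/k)^{|S|}$. So some $K$ satisfies
\[
\E M_{k/2}(\tilde f_1)+\E M_{k/2}(\tilde f_2)\le M .
\]
Both functions have at most $RD'$ variables, and $\Sigma$ is non-increasing in $\ell$. Lemma~\ref{lem:subadd} thus gives $\Sigma_f(\infty,\ell_D)\le c_{k/2}M+C'\log M$. As $M\ge k$, we conclude that
\[
c_k\le c_{k/2}+C'\,\frac{\log(\eu k)}k .
\]
These increments are summable over the powers of two.
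\end{proof}

\begin{proposition}\label{prop:inf}
For $K\ge1$ and $0<\eta\le1$, the sign-valued functions on $\{\pm1\}^D$ with $\Inf(f)\le K$ have an $\eta$-net in $L_1$ with $\eu^{CK/\eta}\ell_D$ bits.
\end{proposition}

\begin{proof}
Let $\mathcal P$ be a maximal family of such functions with pairwise distances above $\eta$. It is an $\eta$-net, and distinct members satisfy $\langle f,g\rangle<1-\eta$. Choose an odd $m\in[1/\eta,3/\eta]$. The tensor powers $f^{\otimes m}$ have influence at most $mK$ and pairwise inner products at most $1/\eu$. So their pairwise $L_2$-distances exceed $1$.

Let $k\in[100mK,200mK)$ be a power of two, and let $\rho:=(1+1/k)^{-1/2}$. Then
\[
\|f^{\otimes m}-T_\rho f^{\otimes m}\|_2^2\le(1-\rho)\,mK\le\tfrac1{100},\qquad M_k(T_\rho f^{\otimes m})\le3k .
\]
Apply Lemma~\ref{lem:induction} to $T_\rho f^{\otimes m}$ with $f$ uniform on $\mathcal P$. For some $t\preceq k$, a codebook with $2^t\ell_{mD}$ bits has mean squared error at most $1/20$. At least half of the functions $T_\rho f^{\otimes m}$ are then within $2/5$ of a codeword. They are more than $4/5$ apart, so each codeword serves at most one. Hence $\log_2|\mathcal P|\le1+2^t\ell_{mD}\le\eu^{CK/\eta}\ell_D$.
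\end{proof}

\subsection{Entropy of monotone functions}

Let $f\in\Fs$. On the line through $x$ in direction $j$, it jumps from $-1$ to $1$ at some $\theta_j(x)\in[0,1]$; constant sections correspond to the endpoints. Let $X$ have independent coordinates with an almost everywhere positive density $q$. If $\psi$ is absolutely continuous and $\psi(0)=\psi(1)=0$, then
\begin{equation}\label{eq:threshold}
\sum_j\E\,\psi(\theta_j(X))=-\frac12\,\E\Bigl[f(X)\sum_j\frac{\psi'(X_j)}{q(X_j)}\Bigr]
\le\frac{\sqrt d}2\Bigl(\int_0^1\frac{(\psi')^2}q\,dt\Bigr)^{1/2}.
\end{equation}
The equality follows by integrating along the lines. The inequality holds because the summands are independent and centred.

We also use two devices from~\cite[Section~3]{K}, with $\sgn0:=1$:
\begin{align}
\|f-\sgn h\|_1&\le2\|f-h\|_2^2&&\text{for sign-valued }f,\label{eq:sign}\\
f&=\frac12\int_{-1}^1\sgn(f-t)\,dt&&\text{for }|f|\le1.\label{eq:layer}
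\end{align}

\begin{lemma}\label{lem:space}
Divide $[0,1]^d$ into $m^d$ congruent cubes $Q$. There are spaces $V_Q\subset L_2(\mu)$ of functions supported on $Q$, with $\dim V_Q\le8^d$, such that the orthogonal projection $P$ onto $\bigoplus_QV_Q$ satisfies
\[
\|f-Pf\|_2^2\le\frac{8\pi}{m\sqrt d}\qquad\text{for all }f\in\Fs .
\]
\end{lemma}

\begin{proof}
Let $E_{j,l}$ be the conditional expectation, acting in the $j$-th variable, for the partition into $m2^l$ equal intervals. On a line, $\theta_j$ cuts its interval into parts of $p$-mass $\alpha$ and $\beta$. The squared error of $E_{j,l}$ on that line is $4\alpha\beta/(\alpha+\beta)\le4\min\{\alpha,\beta\}$. Since $p$ is unimodal, this is at most $4p(\theta_j)/(m2^l)$. By~\eqref{eq:threshold} with $\psi=q=p$,
\[
\sum_{j=1}^d\sum_{l\ge0}\|f-E_{j,l}f\|_2^2\le\frac{8\pi\sqrt d}m .
\]
For $\lambda\in\mathbb N_0^d$ let $P_\lambda:=\prod_j(E_{j,\lambda_j}-E_{j,\lambda_j-1})$, where $E_{j,-1}:=0$. These are mutually orthogonal projections, and the left side equals $\sum_\lambda|\lambda|_1\|P_\lambda f\|_2^2$. Take $P:=\sum_{|\lambda|_1\le d}P_\lambda$. There are $\binom{2d}d\le4^d$ summands. The range of each splits over the cubes $Q$, with at most $2^d$ dimensions per cube.
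\end{proof}

\begin{proposition}\label{prop:net}
For $0<\eta\le1$, the class $\Fm$ has an $\eta$-net $\mathcal G$ in $L_1$, consisting of $[-1,1]$-valued functions, with
\[
\log|\mathcal G|\le\eta^{-2}\Bigl(1+\frac C{\eta\sqrt d}\Bigr)^d .
\]
\end{proposition}

\begin{proof}
The midpoint rule in~\eqref{eq:layer} approximates $f$ uniformly, to within $\eta$, by an average of $\lceil1/\eta\rceil$ members of $\Fs$. So it suffices to prove the bound for $\Fs$, with $\eta^{-1}$ in place of $\eta^{-2}$. Put $\tau:=1/(\eta\sqrt d)$.

If $\tau\ge1$, choose $m\asymp\tau$ in Lemma~\ref{lem:space} so that $\|f-Pf\|_2^2\le\eta/8$. The unit ball of the range of $P$ has a $\sqrt{\eta/8}$-net whose cardinality has logarithm at most $(8m)^d\log(3\sqrt{8/\eta})$. By~\eqref{eq:sign}, the signs of its elements form the required net.

If $\tau<1$, we pass to binary digits, as in~\cite{BKKKL}. Let $r:=\lceil\log_2(4d/\eta)\rceil$. On each dyadic cube of side $2^{-r}$, replace $f$ by its value at the bottom corner. Rounding one coordinate at a time shows that the new function $g\in\Fs$ satisfies $\|f-g\|_1\le2d2^{-r}\le\eta/2$ under Lebesgue measure. It depends on $dr$ uniform bits.

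On a line where $g$ jumps at $\theta$, flipping the $l$-th digit changes $g$ with probability at most
\[
2\min\{\theta,1-\theta,2^{-l}\}\le2^{1-l/3}\psi(\theta),\qquad\psi(t):=\min\{t,1-t\}^{2/3}.
\]
Since $\int(\psi')^2<4$ and $\sum_{l\ge1}2^{-l/3}<4$, inequality~\eqref{eq:threshold} with $q=1$ gives $\Inf(g)\le8\sqrt d$. Proposition~\ref{prop:inf} now provides a net with $\eu^{C\sqrt d/\eta}=(\eu^{C\tau})^d\le(1+\eu^C\tau)^d$ bits.
\end{proof}

\subsection{The algorithms and their errors}

We fix a table of $2^b$ samples from a bracketing and let the random bits select one of them. This is in the spirit of Newman's reduction of randomness~\cite{N}. Here the \emph{total} size of the table needs to be only a little larger than the number of nodes. Moreover, the output is chosen so that the width enters the error with factor exactly one.

\begin{lemma}\label{lem:subsample}
There is $C_1\ge1$ with the following property. Suppose there is a bracketing with $N$ nodes and width $w$, and that $0<\eta\le1$ satisfies
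\begin{equation}\label{eq:budget}
n\ge C_1\eta^{-4}\Bigl(1+\frac{C_1}{\eta\sqrt d}\Bigr)^d,\qquad2^bn\ge C_1\eta^{-3}N .
\end{equation}
Then $e(n,b,d)\le w+15\eta$.
\end{lemma}

\begin{proof}
Take $\mathcal G$ from Proposition~\ref{prop:net}. For $g\in\mathcal G$ and an assignment $a\in[-1,1]^N$ of values to the nodes, define
\[
v(g,a):=\bigl(g(X)-a(Z^+)\bigr)_++\bigl(a(Z^-)-g(X)\bigr)_+\in[0,2].
\]
Let $s:=\lfloor n/2\rfloor$. For every $\omega\in\{0,1\}^b$ draw $s$ copies of the triple $(Z^-,X,Z^+)$, all independent. Let $\hat v_\omega(g,a)$ be the empirical mean of $v(g,a)$ over the copies belonging to $\omega$, and put
\[
\Delta_\omega(a):=\max_{g\in\mathcal G}|\hat v_\omega(g,a)-\E v(g,a)|,\qquad
\bar\Delta(a):=2^{-b}\sum_\omega\Delta_\omega(a).
\]
For large $C_1$, Hoeffding's lemma gives $\E\Delta_\omega(a)\le\sqrt{2\log(2|\mathcal G|)/s}\le\eta$. Changing one triple changes $\bar\Delta(a)$ by at most $2/(2^bs)$. By the bounded differences inequality,
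\[
\P\bigl(\bar\Delta(a)>2\eta\bigr)\le\exp(-2^bs\eta^2/2)<\eu^{-N/\eta}.
\]
The set $[-1,1]^N$ has an $\eta$-net in the maximum norm with at most $\eu^{N/\eta}$ points, and $\bar\Delta$ is $4$-Lipschitz for that norm. We can therefore fix the triples so that $\bar\Delta(a)\le6\eta$ for every $a$.

Given $\omega$, the algorithm evaluates $f$ at the at most $2s$ nodes belonging to $\omega$. Let $a$ be the restriction of $f$ to all nodes. The values read determine $\hat v_\omega(g,a)$ for every $g$. The algorithm returns a function $h\in L_1$ that minimizes
\[
\Psi(h):=\max_{g\in\mathcal G}\bigl(\|h-g\|_1-\hat v_\omega(g,a)\bigr)
\]
up to an additive $\eta$.

For this $a$, the variable $v(g,a)$ is the distance from $g(X)$ to the interval $[f(Z^-),f(Z^+)]$. So $f^\circ$ from~\eqref{eq:centre} satisfies $\|f^\circ-g\|_1\le w+\E v(g,a)$ for all $g$. It follows that $\Psi(h)\le w+\Delta_\omega(a)+\eta$.

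Choose $g\in\mathcal G$ with $\|f-g\|_1\le\eta$. As $f(X)$ lies in the interval, we have $\E v(g,a)\le\eta$, and thus $\hat v_\omega(g,a)\le\eta+\Delta_\omega(a)$. Consequently
\[
\|f-h\|_1\le\eta+\Psi(h)+\hat v_\omega(g,a)\le w+3\eta+2\Delta_\omega(a).
\]
Averaging over $\omega$ finishes the proof.
\end{proof}

The powers of $\eta$ in~\eqref{eq:budget} matter when the error is exponentially small in $d$. A second algorithm covers that range by reusing the same random bits in many subcubes.

\begin{lemma}\label{lem:small}
There is $C_2\ge2$ such that, for $n\ge C_2^d$ and all $b\ge0$,
\[
e(n,b,d)\preceq\frac1{\sqrt d\,n^{1/d}}+\frac{\sqrt d}{(2^bn)^{1/d}} .
\]
\end{lemma}

\begin{proof}
We work with $\mu$. The algorithm will be non-adaptive, so it can be run on all functions $\sgn(f-t)$ at once. By~\eqref{eq:layer} and the triangle inequality, it suffices to treat $f\in\Fs$.

Take $m$, $Q$ and $P$ as in Lemma~\ref{lem:space}. Let $r$ be the largest power of two not exceeding $\min\{d,2^{b/d}\}$. Divide each $Q$ into $r^d$ congruent cubes $Q_i$, indexed by the group $G:=\mathbb Z_2^{d\log_2r}$. A uniform $\omega\in G$ costs at most $b$ bits.

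Put $\lambda^2:=24^{-d}/d$. There is a multiset $S$ of $\lceil2\lambda^{-2}\log(4d^d)\rceil$ elements of $G$ on which every nontrivial character has mean at most $\lambda$ in modulus. Indeed, as in~\cite{AR}, independent uniform elements work with positive probability, by Hoeffding's inequality and a union bound.

Let $f_m$ and $f_{mr}$ be the step functions given by the values of $f$ at the bottom corners of the coarse and fine cubes. Let $y_{Q,i}\in\{0,2\}$ be the value of $f_{mr}-f_m$ on $Q_i$. The algorithm returns $\sgn h$, where
\[
h:=Pf_m+\sum_Q\frac{r^d}{|S|}\sum_{i\in S+\omega}y_{Q,i}\,P\one_{Q_i}.
\]
It uses at most $m^d(1+|S|)\le(C_2m)^d$ function values, and $\E h=Pf_{mr}$.

Since $\sqrt p$ is concave, the maximum of $p$ on any interval is at most three times its mean there. Hence $r^d\mu(Q_i)\le3^d\mu(Q)$. Bessel's inequality gives $\sum_i\|P\one_{Q_i}\|_2^2/\mu(Q_i)\le8^d$. By Parseval's identity on $G$, the summand for $Q$ therefore has variance at most
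\[
\lambda^2r^d\sum_iy_{Q,i}^2\,\|P\one_{Q_i}\|_2^2\le4\lambda^224^d\mu(Q)=\frac{4\mu(Q)}d .
\]
This summand vanishes unless $f$ differs at the top and bottom corners of $Q$. By Lemma~\ref{lem:grid}, such cubes have total measure at most $2\pi\sqrt d/m$. The summands have disjoint supports, so $\E\|h-Pf_{mr}\|_2^2\le8\pi/(m\sqrt d)$.

Apply Lemma~\ref{lem:space} to $f_{mr}\in\Fs$, then~\eqref{eq:sign}, and bound $\|f-f_{mr}\|_1$ by Lemma~\ref{lem:grid}. This gives
\[
\E\|f-\sgn h\|_1\le\frac{32\pi}{m\sqrt d}+\frac{4\pi\sqrt d}{mr}.
\]
Finally take $m:=\lfloor n^{1/d}/C_2\rfloor$ and use $1/r\le2/d+2\cdot2^{-b/d}$.
\end{proof}

\begin{theorem}\label{thm:UB}
The following bounds are achieved by non-adaptive algorithms.
\begin{enumerate}
\item[(i)] For all $n\ge2$, $b\ge0$ and $d\ge1$,
\[
e(n,b,d)\le C\bigl(\RR(n)+\DD(2^bn)\bigr).
\]
\item[(ii)] Let $d\to\infty$, and let $n=n_d$ and $b=b_d$ satisfy $\log(2^bn)=o(d^2)$ and $\RR(n)=o(\DD(2^bn))$. Then
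\[
e(n,b,d)\le(1+o(1))\,\DD(2^bn).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The zero algorithm has error $1$, so Lemma~\ref{lem:small} settles the case $n\ge C_2^d$. Let $n<C_2^d$. Then
\[
\RR(n)\asymp\min\{1,\sqrt d/\log n\},\qquad\DD(2^bn)\asymp\min\{1,\sqrt d\,2^{-b/d}\}.
\]
Put $\eta:=A\sqrt d/\log n$ with $A:=\log C_1+4+C_1$. We may assume $\eta\le1$ and $2^{b/d}\ge4$, as the claim is trivial otherwise. The right side of the first condition in~\eqref{eq:budget} is at most $\exp(A\sqrt d/\eta)=n$.

Use Lemma~\ref{lem:grid} with $m:=\lfloor2^{b/d}\rfloor-1\ge2^{b/d}/2$. This bracketing has at most $2^b$ nodes, so the second condition in~\eqref{eq:budget} follows from the first. Lemma~\ref{lem:subsample} gives $e(n,b,d)\le4\pi\sqrt d\,2^{-b/d}+15\eta$.

(ii) Write $\mathcal D:=\DD(2^bn)$, and note that $\mathcal D=\eu^{-o(d)}$. Fix $\delta\in(0,1)$, and put $\eta:=\delta\mathcal D$ and $\tau:=1/(\eta\sqrt d)$. The assumption on $\RR(n)$ implies $(n^{1/d}-1)/\tau\to\infty$. For large $d$ we thus have $n^{1/d}\ge(1+C_1\tau)\eu^{\min\{\tau,1\}}$, and so
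\[
n\ge(1+C_1\tau)^d\exp\bigl(\min\{\sqrt d/\eta,\,d\}\bigr)\ge d\,C_1\eta^{-4}(1+C_1\tau)^d .
\]
Put $N:=\lfloor\eta^32^bn/C_1\rfloor-2$. Then $N\to\infty$ and $N=2^bn\,\eu^{-o(d)}$, whence $\DD(N)\le(1+o(1))\mathcal D$. Proposition~\ref{prop:detUB} gives a bracketing with $N+2$ nodes and width at most $(\eu^{5\delta}+o(1))\mathcal D$. It satisfies~\eqref{eq:budget}, so
\[
e(n,b,d)\le(\eu^{5\delta}+15\delta+o(1))\,\mathcal D .
\]
Let $\delta\to0$.
\end{proof}

\begin{remark}[Cost model]
Only function values and random bits are counted. The nodes and tables are obtained by existence arguments and are fixed before $f$ is given. We make no claim about the arithmetic cost of finding them or of computing the output.
\end{remark}

\section{Optimality of the trade-off}\label{sec:LB}

\subsection{The result -- matching lower bounds}

\begin{theorem}\label{thm:LB}
For all $n\ge2$, $b\ge0$ and $d\ge1$,
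\[
e(n,b,d)\ge\kappa_d\,\DD(2^bn)\qquad\text{and}\qquad e(n,b,d)\ge e^\ran(n,d)\ge c\,\RR(n),
\]
where $\kappa_d\ge1/300$ and $\kappa_d\to1$.
\end{theorem}

Together with Theorem~\ref{thm:UB}, this proves~\eqref{eq:main} and~\eqref{eq:exact}. We draw the consequences before giving the proof.

\begin{corollary}\label{cor:bits}
Fix $\eps\in(0,1)$, and let $n=n_d$ satisfy $\log n/\sqrt d\to\infty$. The least $b$ with $e(n,b,d)\le\eps$ is given by~\eqref{eq:bits}. Moreover, $\log_2n^\deter(\eps,d)=\beta_\eps(d)+o(d)$.
\end{corollary}

\begin{proof}
Fix $\delta>0$. If $b+\log_2n\le\beta_\eps(d)-\delta d$, the error is at least $\kappa_d\erf(2^\delta\erf^{-1}\eps)$. This exceeds $\eps$ for large $d$.

Conversely, replace $n$ by $\min\{n,\lceil2^{\beta_\eps(d)+\delta d}\rceil\}$, and take the least $b\ge0$ with $b+\log_2n\ge\beta_\eps(d)+\delta d$. Then $\RR(n)\to0$ and $\DD(2^bn)\to\erf(2^{-\delta}\erf^{-1}\eps)<\eps$, so Theorem~\ref{thm:UB}(ii) applies. The case $b=0$ of these two bounds gives the last claim.
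\end{proof}

\begin{remark}[When more bits stop helping]
By~\eqref{eq:main}, $\lceil d\log_2d\rceil$ bits achieve the order $\RR(n)$ for every $n$. In particular $e^\ran(n,d)\asymp\RR(n)$. For $n\ge2^d$, at least $d\log_2d-O(d)$ bits are needed to come within a fixed factor of $e^\ran(n,d)$. To leading order this is twice the number needed to break the curse at a fixed error.
\end{remark}

\begin{remark}[What remains open]
We have not found the asymptotic constant when the term $\RR(n)$ is significant. Also, for exponentially small errors the upper bound is proved only up to a constant factor.
\end{remark}

\subsection{The proof of the lower bounds}

\emph{Step 1: Few bits.}
The average $2^{-b}\sum_\omega A^\omega$ is a deterministic algorithm of cardinality $2^bn$. By convexity, its error is no larger than that of $(A^\omega)$. This reduction is known, see~\cite{HNP,H}. The first bound now follows from Proposition~\ref{prop:detLB}.

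\emph{Step 2: Many function values.}
We steepen the staircase of~\cite[Theorem~2.1]{K}, which goes back to Papageorgiou~\cite{P}. Let $m:=\lceil(4n)^{1/d}\rceil$, and index the $m^d$ congruent subcubes of $[0,1]^d$ by $i\in\{0,\dots,m-1\}^d$. With independent uniform signs $\sigma_i$, give $f$ the value
\[
\clip\Bigl(\frac{|i|_1-d(m-1)/2+\sigma_i/2}{2m\sqrt d}\Bigr)
\]
on cube $i$. Every such $f$ is monotone. For uniform $i$, the variance of $|i|_1$ is below $dm^2/12$. By Chebyshev's inequality, on at least $11/12$ of the cubes neither of the two values is truncated.

A deterministic algorithm visits at most a quarter of the cubes. Given its data, the signs of the other cubes remain uniform. On at least $2/3$ of the domain its mean pointwise error is therefore at least $1/(4m\sqrt d)$. Bakhvalov's averaging argument~\cite{Ba} gives
\begin{equation}\label{eq:stair}
e^\ran(n,d)\ge\frac1{6m\sqrt d}\ge\frac1{30\sqrt d\,n^{1/d}} .
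\end{equation}

\emph{Step 3: Few function values.}
We use Kunsch's lower bound~\cite[Theorem~4.1]{K}. It states that there are constants $\nu\in(0,1]$, $c_0,\eps_0>0$ and $d_0$ such that
\[
n^\ran(\eps,d)>\nu\exp(c_0\sqrt d/\eps)\qquad\text{for }d\ge d_0\text{ and }\eps_0\sqrt{d_0/d}\le\eps\le\eps_0 .
\]
Put $\eps:=\min\{\eps_0,\,c_0\sqrt d/\log(n/\nu)\}$. Since $\log(n/\nu)\preceq\log n\le d(n^{1/d}-1)$, we have $\eps\succeq\RR(n)$. If $(\eps,d)$ lies in the stated range, then $e^\ran(n,d)\ge\eps$.

Otherwise $d<d_0$ or $\eps<\eps_0\sqrt{d_0/d}$. In both cases $\log n\succeq d$, so $n^{1/d}-1\asymp n^{1/d}$, and~\eqref{eq:stair} gives $e^\ran(n,d)\succeq\RR(n)$.\qed

\end{document}
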